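# Online Microgrid Energy Generation Scheduling: The Optimal Randomized Ratio and the Value of Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A microgrid must decide when to pay the startup cost of a local generator without knowing future demand. We study this problem for a fast-responding generator and an oblivious adversary. Let $\alpha\in(0,1)$ be the ratio of the full-load unit cost of local generation to the highest external price. The randomized algorithm rCHASE is 2.128-competitive, and general algorithms for problems with switching costs are 2-competitive. We give an algorithm whose ratio is below $2/(1+\alpha)$ and prove that no smaller bound depending only on $\alpha$ is possible. The lower bound is approached as the startup cost grows or the time slots shrink.

With exact prediction of $\omega$ slots, our guarantee is strictly better than that of the prediction-aware algorithm CHASEpp for all parameters. Its excess over 1 is always within a factor $25/8$ of the optimum, and has the optimal leading constant as $\omega\to\infty$. For interval prediction with known relative width at most 1, we determine the optimal excess up to an absolute constant factor.

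**Keywords:** Microgrids; energy generation scheduling; randomized online algorithm; lower bound; interval prediction

## 1. INTRODUCTION

A grid-connected microgrid can buy electricity and heat, or produce both with a local generator. Local production is cheaper under high demand, but it incurs a startup cost and a fixed running cost. Renewable supply makes the net demand hard to foresee, so the generator has to be scheduled online.

Lu *et al.* [9] formulated this problem and proposed the deterministic algorithm CHASE. They showed that the best deterministic ratio, as a function of the price parameter $\alpha$, is $\min\{3-2\alpha,1/\alpha\}$. Hajiesmaili *et al.* [6] obtained the ratio 2.128 with the randomized algorithm rCHASE and asked for the best randomized ratio. They also proposed iCHASE, which uses interval prediction and is guaranteed to be no worse than rCHASE. Menati *et al.* [10] later improved the deterministic guarantee under exact prediction.

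This paper addresses two questions left by these works:

1. **Randomization.** What is the randomized counterpart of $\min\{3-2\alpha,1/\alpha\}$?
2. **Prediction.** How much do exact and interval predictions lower the optimal ratio?

**Summary of contributions.** All theorems concern one fast-responding generator and an oblivious adversary. Below, $\beta$ is the startup cost, $\omega$ is the prediction window, and $\mu$ is a per-slot cost defined in Sec. 3.

- We propose bCHASE, whose ratio is below $2/(1+\alpha)$ for all parameters (Theorem 1). For fixed $\alpha$ and $\omega$, the optimal ratio tends to $2/(1+\alpha)$ as $\mu/\beta\to0$ (Theorem 3). This answers the question of [6] as a function of $\alpha$.
- Under exact prediction, the excess of our guarantee over 1 is at most $25/8$ times the optimal excess. As $\omega\to\infty$ with the other parameters fixed, the optimal excess is asymptotic to $(1-\alpha)\beta/(4\mu\omega)$ for randomized algorithms, and to twice that for deterministic ones (Theorem 3).
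- For intervals of known relative width $\varepsilon\le1$, we bound the optimal excess from above and below within an absolute constant factor (Theorem 4).

| Reference | Randomized | Ratio without prediction | Excess over 1 as $\omega\to\infty$, in units of $\frac{(1-\alpha)\beta}{\mu\omega}$ |
|---|---|---|---|
| Lu *et al.* [9] | no | $\min\{3-2\alpha,1/\alpha\}$ | 2 |
| Menati *et al.* [10] | no | as in [9] | at least 1 |
| Hajiesmaili *et al.* [6] | yes | 2.128 | – |
| General methods [1, 2, 3, 11] | yes | 2 | – |
| This work | no | – | $1/2$ (optimal) |
| This work | yes | $2/(1+\alpha)$ (optimal in $\alpha$) | $1/4$ (optimal) |

Table 1: Guarantees without prediction and with long exact prediction.

Sec. 2 discusses earlier work, and Secs. 3 and 4 give the model and the offline structure. Secs. 5 and 6 prove the upper and lower bounds. Sec. 7 treats interval prediction, Sec. 8 evaluates the bounds, and Sec. 9 concludes.

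## 2. RELATED WORK

**Generation scheduling in microgrids.** The closest works are [6, 9, 10]. We use the cumulative cost difference and the offline solution of [9]. As in [6], our algorithm compares this difference with a random threshold. The prediction-aware algorithms CHASElk [9] and CHASEpp [10] are deterministic, and the lower bound in [10] does not match the guarantee of CHASEpp.

**Online problems with switching costs.** A single generator is a two-state metrical task system [4]. The ratio 2 follows from the Linear algorithm of Blum and Burch [3], or from the results of Bansal *et al.* [2] and Albers and Quedenfeld [1]. Zhai *et al.* [11] obtain it for energy plan selection. For unrestricted costs, 2 is optimal [1], so an improvement must depend on the cost parameters.

Three ingredients of our algorithm have precedents. A uniform threshold on the work-function difference is the Linear rule [3]. Declining to invest with a fixed probability appears in Fleischer's algorithm R-SUM for the Bahncard problem [5], whose ratio has the same form as ours. Planning one window at a time comes from fixed horizon control [7], and in [8] each window ends in a prescribed state. Our contribution is to combine these ideas with blocks chosen from the input, to analyze the combination, and to prove the lower bounds.

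## 3. ENERGY GENERATION SCHEDULING PROBLEM

### 3.1 System Model

We use the model of [6, 9]. The input in slot $t=1,\dots,T$ is $\sigma_t=(a_t,h_t,p_t)$. It consists of a net electricity demand $a_t\ge0$, a heat demand $h_t\ge0$, and a grid price $0\le p_t\le P_{\max}$. External heat costs $c_g\ge0$ per unit.

The generator has capacity $L$, startup cost $\beta>0$, running cost $c_m>0$ per slot, and output cost $c_o\ge0$ per unit. Each unit of output also yields $\eta\ge0$ units of heat. The generator is *fast-responding*: it has no ramping limits or minimum on/off times. With status $y\in\{0,1\}$, a slot costs
$$\psi(\sigma,y)=c_my+\min_{0\le u\le Ly}\big\{p[a-u]^++c_g[h-\eta u]^++c_ou\big\}.\tag{1}$$

Put $P=P_{\max}+\eta c_g$ and $\alpha=(c_o+c_m/L)/P$. We assume $\alpha<1$, since otherwise staying off is optimal. Define
$$g=(1-\alpha)LP,\qquad q=\frac{g}{g+c_m},\qquad \mu=\frac{g\,c_m}{g+c_m},\qquad \kappa=\frac{P}{P-c_o}\ge1.$$
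Here $g$ is the most the generator can save in one slot. Since $g+c_m=L(P-c_o)$, we have
$$(1-\alpha)\kappa=q,\qquad \mu=qc_m=(1-q)g,\qquad \mu(1/g+1/c_m)=1.\tag{2}$$

### 3.2 Problem Definition

The microgrid cost minimization problem (MCMP) asks for statuses $y_t\in\{0,1\}$, with $y_0=0$, that minimize
$$\mathsf{cost}(y)=\sum_{t=1}^T\big(\psi(\sigma_t,y_t)+\beta[y_t-y_{t-1}]^+\big).$$
An algorithm with exact prediction window $\omega\ge0$ chooses $y_t$ knowing $\sigma_1,\dots,\sigma_{t+\omega}$. Slots after $T$ are treated as *idle*, meaning that both demands are zero. The setting of rCHASE is $\omega=0$.

An algorithm is $R$-competitive if its expected cost on every fixed input is at most $R$ times the offline optimum. We write $R^\star(\omega)$ and $R^\star_{\det}(\omega)$ for the infimum of such $R$ over randomized and deterministic algorithms, respectively. Our bounds use the notation
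$$x=\frac{(\omega+1)\mu}{\beta},\qquad \Gamma(r)=\frac{1+r}{1+\alpha r}=1+\frac{(1-\alpha)r}{1+\alpha r}.$$
On $r\ge0$, the function $\Gamma$ is increasing and concave, with slope at most $1-\alpha$. Also $\Gamma(0)=1$ and $\Gamma(1)=2/(1+\alpha)$.

## 4. STRUCTURE OF THE OFFLINE SOLUTION

### 4.1 Savings

The gross saving from running the generator in one slot is
$$G(\sigma)=\max_{0\le u\le L}\big\{p\min(u,a)+c_g\min(\eta u,h)-c_ou\big\}.$$
Write $G_t=G(\sigma_t)$. The net saving is $\delta_t=\psi(\sigma_t,0)-\psi(\sigma_t,1)=G_t-c_m$.

**LEMMA 1.** *Every input satisfies $-c_m\le\delta_t\le g$ and $\psi(\sigma_t,0)\ge\kappa G_t$. For each $\delta\in[-c_m,g]$, the input*
$$\sigma^\delta=(z,\eta z,P_{\max}),\qquad z=\frac{\delta+c_m}{P-c_o},$$
*has net saving $\delta$ and satisfies $\psi(\sigma^\delta,0)=\kappa G(\sigma^\delta)$.*

PROOF. Taking $u=0$ shows that $G\ge0$. For a maximizer $u$, let $V=p\min(u,a)+c_g\min(\eta u,h)$. Since $V\le Pu$, we have $G=V-c_ou\le V/\kappa$. The bounds now follow from $V\le\psi(\sigma,0)$ and $V\le PL$. For $\sigma^\delta$ we have $z\le L$, $G=(P-c_o)z$, and $\psi(\sigma^\delta,0)=Pz$. □

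We call the inputs $\sigma^\delta$ *tight*. Define
$$S(y)=\sum_t\big(\delta_ty_t-\beta[y_t-y_{t-1}]^+\big),\qquad B=\kappa\sum_tG_t,\qquad C(y)=B-S(y),$$
and let $S^\star=\max_yS(y)\ge0$.

By Lemma 1, $\mathsf{cost}(y)-C(y)$ is nonnegative and independent of $y$, and it is zero on tight inputs. It therefore suffices to prove upper bounds for the objective $C$, whose optimum is $B-S^\star$. By (2),
$$(1-\alpha)B=\sum_t(\mu+q\delta_t).\tag{3}$$

### 4.2 The Loss of a Schedule

Let $F_0=0$ and
$$F_t=\min\{1,\max\{0,F_{t-1}+\delta_t/\beta\}\}.$$
In the notation of [6, 9], $F_t=1+\Delta(t)/\beta$. Let $U_t,D_t\ge0$ be the amounts cut off at the upper and lower boundary, so that
$$\delta_t=\beta(F_t-F_{t-1})+U_t-D_t.\tag{4}$$
Thus $U_t>0$ only if $F_t=1$, and $D_t>0$ only if $F_t=0$.

Appending idle slots leaves the optimum unchanged and cannot lower an algorithm's cost. Since $c_m>0$, we may therefore assume $F_T=0$. We also set $y_{T+1}=0$.

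**LEMMA 2.** *We have $S^\star=\sum_tU_t$, and every schedule $y$ satisfies*
$$S^\star-S(y)=\sum_t\big((1-y_t)U_t+y_tD_t\big)+\beta\!\!\sum_{t:\,y_t>y_{t-1}}\!\!F_{t-1}+\beta\!\!\sum_{t:\,y_t<y_{t-1}}\!\!(1-F_{t-1}).\tag{5}$$

PROOF. By (4), a maximal on-interval $[i,j]$ contributes
$$\sum_{t=i}^j(U_t-D_t)-\beta F_{i-1}-\beta(1-F_j)$$
to $S(y)$. Summing over these intervals gives (5) with $\sum_tU_t$ in place of $S^\star$. All terms on the right are nonnegative.

Now let $y_t$ be the first value in $\{0,1\}$ among $F_t,F_{t+1},\dots,F_T$. This is the offline schedule of [9]. It agrees with $F_t$ at both boundaries, and it switches at $t$ only if $F_{t-1}=y_{t-1}$. Every term on the right then vanishes, so $S^\star=\sum_tU_t$. □

## 5. RANDOMIZED ONLINE ALGORITHM

Identity (5) says that a good schedule agrees with $F$ at the boundaries, starts when $F$ is low, and stops when $F$ is high. Two difficulties arise.

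1. Oscillations of $F$ inside $(0,1)$ cause wasteful switching. We limit this by making one decision per block of slots.
2. Switching can lose money even when $S^\star=0$. Staying off loses exactly $S^\star$, which is at most $(1-\alpha)/\alpha$ times the optimal cost. We balance these risks with one initial coin toss.

Define
$$\rho(x)=\begin{cases}1-x,&0<x\le1/2,\\[2pt] 1/(4x),&x\ge1/2.\end{cases}$$
Then $\rho(x)<1$ and $\rho(x)\le1/(4x)$ for all $x>0$.

**Algorithm 1: bCHASE (block CHASE) with window $\omega$**

1. Let $\theta=1/(1+\alpha\rho(x))$. With probability $1-\theta$, keep the generator off throughout. Otherwise draw $\gamma$ uniformly from $(0,1)$ and set $t=1$.
2. At slot $t$, compute $F_t,\dots,F_{t+\omega}$. Let $\tau$ be the first of these slots with $F_\tau\in\{0,1\}$, or $\tau=t+\omega$ if there is none.
3. Throughout the *block* $[t,\tau]$, keep the generator on if $F_\tau>\gamma$ and off otherwise. Set its output according to (1).
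4. Set $t=\tau+1$ and return to step 2.

Without prediction, every block is one slot, and steps 2–4 reduce to $y_t=\mathbf 1[F_t>\gamma]$.

**THEOREM 1.** *For every exact prediction window $\omega\ge0$, the competitive ratio of bCHASE for MCMP is at most*
$$\Gamma(\rho(x))=\frac{1+\rho(x)}{1+\alpha\rho(x)}<\frac{2}{1+\alpha}.$$

PROOF. The blocks depend only on the input. Let $f_j$ be the value of $F$ at the end of block $j$, with $f_0=0$, and let $d_j=f_j-f_{j-1}$. The last block ends at $T$ with value 0.

Let $K$ be the number of blocks with $0<f_j<1$. Each of them has $\omega+1$ slots, all with $0<F_t<1$. We first compare the loss of steps 2–4 with
$$Q=(1-\alpha)B-S^\star.$$

*Step 1: two lower bounds on $Q$.* By (3) and Lemma 2, $Q=\sum_tQ_t$, where $Q_t=\mu+q\delta_t-U_t$. By (2) and Lemma 1,
$$\mu+q\delta_t=q(c_m+\delta_t)\ge0,\qquad \mu+q\delta_t-\delta_t=(1-q)(g-\delta_t)\ge0.$$
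Hence $Q_t\ge[\delta_t]^+-U_t=\beta[F_t-F_{t-1}]^+$. Since $F_0=F_T=0$, it follows that
$$Q\ge\frac\beta2\sum_t|F_t-F_{t-1}|\ge\frac\beta2\sum_j|d_j|.\tag{6}$$
The same bound on $Q_t$ shows that $Q_t-q\beta(F_t-F_{t-1})\ge0$ in every slot. When $0<F_t<1$, this quantity equals $\mu$ by (4). Summing over $t$ gives
$$Q\ge\mu(\omega+1)K=\beta xK.\tag{7}$$

*Step 2: the loss of steps 2–4.* Let $y$ be the schedule these steps produce. A slot with $F_t\in\{0,1\}$ ends a block and has $y_t=F_t$. The first sum in (5) therefore vanishes.

At the beginning of block $j$, the generator starts with probability $[d_j]^+$ and stops with probability $[-d_j]^+$. The expected contribution to (5), divided by $\beta$, is
$$[d_j]^+f_{j-1}+[-d_j]^+(1-f_{j-1})=\frac{f_j^2-f_{j-1}^2-d_j}{2}+\frac{|d_j|-d_j^2}{2}.$$
The first fraction telescopes to zero, so
$$\mathbb E[S^\star-S(y)]=\frac\beta2\sum_j\big(|d_j|-d_j^2\big).$$
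A term vanishes when $f_{j-1},f_j\in\{0,1\}$, so at most $2K$ terms are nonzero.

Put $z=\min\{x,1/2\}$ and apply $|d|-d^2\le(1-2z)|d|+z^2$ to the nonzero terms. By (6) and (7),
$$\mathbb E[S^\star-S(y)]\le(1-2z)Q+\beta Kz^2\le\Big(1-2z+\frac{z^2}{x}\Big)Q=\rho(x)\,Q.$$

*Step 3: the coin toss.* Write $\rho=\rho(x)$, and note that $1-\theta=\alpha\rho\theta$. The expected loss of bCHASE is at most
$$\theta\rho Q+(1-\theta)S^\star=\theta\rho\,(Q+\alpha S^\star)=\frac{(1-\alpha)\rho}{1+\alpha\rho}\,(B-S^\star).$$
Since $B-S^\star=\min_yC(y)$, the ratio is at most $\Gamma(\rho)$ for $C$, and hence for $\mathsf{cost}$. □

**Remarks.** For every $\alpha\in(0,1)$, the value $2/(1+\alpha)$ is strictly below $2$, $3-2\alpha$, and $1/\alpha$.

In our notation, the guarantee of CHASElk [9] is $1+2(1-\alpha)/(1+\omega\mu/\beta)$. The ratio of CHASEpp with threshold $\lambda\in[0,\beta]$, as given in [10, Theorem 1], is a maximum of several terms. One of them is
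$$1+\frac{2(1-\alpha)\beta}{\beta+2\omega\mu+q\lambda c_o/P}.\tag{8}$$
Both expressions exceed $1+(1-\alpha)/(1+x)$. Since $\rho(x)<1/(1+x)$, Theorem 1 is strictly better than both for every window and all parameters.

The layering of [9, Sec. 3.3] splits an instance with several identical generators into single-generator instances without changing the optimum. By linearity of expectation, Theorem 1 extends to that setting.

## 6. LOWER BOUNDS AND OPTIMAL RATIOS

### 6.1 A Hard Random Input

We construct a random input on which no online algorithm saves anything in expectation, while the offline schedule saves at a positive rate.

Fix integers $n\ge2$ and $\ell\ge0$, and rates $0<g'\le g$ and $0<c'\le c_m$. All slots are tight, and they are grouped as follows.

- An *up-move* of size $s$ has $\lceil\beta s/g'\rceil$ equal slots whose net savings sum to $\beta s$.
- A *down-move* of size $s$ has $\lceil\beta s/c'\rceil$ equal slots whose net savings sum to $-\beta s$.
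- A *pause* has $\ell$ slots of net saving 0.

The moves are generated by a Markov chain on states $(i,d)$, where $1\le i\le n$ and $d\in\{+,-\}$. It starts at $(1,+)$. Let $s_i=1/n$ for $i<n$, and $s_n=1$.

In state $(i,d)$, the chain emits a move of size $s_i$ in direction $d$, followed by a pause if $i<n$. With probability $s_i$ it then reverses to $(n-i+1,-d)$. Otherwise it continues to $(i+1,d)$.

After $N$ moves we append $\omega$ slots of net saving 0, and then idle slots up to a fixed horizon.

**LEMMA 3.** *Suppose that either (i) prediction is exact and $\ell=\omega$, or (ii) $\ell=0$ and all slots before the final idle padding receive one fixed forecast. Then no randomized algorithm has ratio below $\Gamma(r)$, where*
$$r=\frac{1-\frac1n}{(2-\frac1n)\,\mu\,(\frac1{g'}+\frac1{c'})-(1-\frac1n)+2\big(n+(n-1)\ell\big)\frac\mu\beta}.$$

PROOF. *Online saving.* Fix a deterministic algorithm. Let $Y_j$ be its status in the last slot of move $j$, with $Y_0=0$.

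The value $Y_j$ is determined by the first $j$ states. In case (ii), the forecasts seen so far carry no information. In case (i), if the state has $i<n$, the following pause fills the window. If $i=n$ and $j<N$, the next state is forced and ends with a pause, so the window reveals no later random choice. After move $N$ there are no random choices left.

Let *stage* $j$ consist of move $j$ and the pause before it, if there is one. Let $S_j$ be the algorithm's saving in this stage, including startup costs. Let $I_j$ indicate that move $j$ is up, and let $\pi_j$ be the conditional probability that the next move is up. If move $j$ has size $s$, then $\pi_j=1-s$ after an up-move and $\pi_j=s$ after a down-move. We claim that
$$S_j+\beta\pi_jY_j\le\beta I_jY_{j-1}.\tag{9}$$

- *Up-move with $Y_{j-1}=1$.* The left side is at most $\beta s+\beta(1-s)=\beta$.
- *Up-move with $Y_{j-1}=0$.* If the generator stays off, the left side is 0. Otherwise it is at most $\beta s-\beta+\beta(1-s)=0$.
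- *Down-move.* We have $S_j\le0$. If $Y_j=1$, the generator either ran throughout the stage or started during it. In both cases $S_j\le-\beta s$.

This proves (9). By the Markov property, $\mathbb E[I_{j+1}Y_j]=\mathbb E[\pi_jY_j]$ for $j<N$. Taking expectations in (9) and summing gives $\mathbb E\sum_jS_j\le0$. The slots after move $N$ offer no positive saving. The algorithm's expected cost is therefore at least $\mathbb E B$. Averaging over random bits extends this bound to randomized algorithms.

*Offline saving.* By induction, state $(i,+)$ begins with $F=(i-1)/n$, and state $(i,-)$ begins with $F=1-(i-1)/n$. Hence each visit to $(n,+)$ adds $\beta(1-1/n)$ to $S^\star=\sum_tU_t$, and no other state adds anything.

The chain is irreducible. It is also doubly stochastic: state $(1,d)$ is entered with probability 1 from $(n,-d)$, and every other state has incoming probabilities $1-1/n$ and $1/n$. Each state is therefore visited $M+o(M)$ times in expectation, where $M=N/(2n)\to\infty$. In particular,
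$$\mathbb E S^\star=\beta(1-1/n)M+o(M).$$
One visit to each of the $2n$ states gives total net saving zero and uses at most
$$\Lambda=\beta(2-1/n)(1/g'+1/c')+2n+2(n-1)\ell$$
slots. By (3), $(1-\alpha)\mathbb EB\le\mu\Lambda M+o(M)$. The definition of $r$ says that $\beta(1-1/n)/(\mu\Lambda)=r/(1+r)$.

An $R$-competitive algorithm must satisfy $\mathbb EB\le R\,(\mathbb EB-\mathbb ES^\star)$. Letting $M\to\infty$ gives
$$R\ge\Big(1-\frac{(1-\alpha)r}{1+r}\Big)^{-1}=\Gamma(r).\qquad\square$$

**THEOREM 2.** *For every exact prediction window $\omega\ge0$ and every integer $n\ge2$,*
$$R^\star(\omega)\ge\Gamma(r_n),\qquad r_n=\frac{1-1/n}{1+2(n-1)x+2\mu/\beta}.$$

PROOF. Apply case (i) of Lemma 3 with $g'=g$ and $c'=c_m$, and use (2). □

### 6.2 Optimal Ratios

**THEOREM 3.** *The following hold for MCMP with exact prediction window $\omega\ge0$.*

*(a) For all parameters,*
$$\frac2{1+\alpha}-5\sqrt x\ \le\ R^\star(\omega)\ <\ \frac2{1+\alpha}.$$
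*In particular, the supremum of $R^\star(0)$ over all parameter sets with a given $\alpha$ is exactly $2/(1+\alpha)$.*

*(b) For all parameters, $R^\star(\omega)-1\ge\frac8{25}\big(\Gamma(\rho(x))-1\big)$.*

*(c) As $\omega\to\infty$ with the other parameters fixed,*
$$R^\star(\omega)=1+\frac{(1-\alpha)\beta}{4\mu\omega}+O(\omega^{-2}),\qquad R^\star_{\det}(\omega)=1+\frac{(1-\alpha)\beta}{2\mu\omega}+O(\omega^{-2}).$$

PROOF. (a) The upper bound is Theorem 1. The lower bound is trivial for $x\ge1/2$. For $x<1/2$, take $n=\lceil1/\sqrt{2x}\rceil\ge2$. Since $\mu/\beta\le x$,
$$1\ge r_n\ge1-\frac1n-2nx\ge1-3\sqrt{2x}\ge1-5\sqrt x.$$
The bound follows from Theorem 2 because $\Gamma$ has slope at most 1. Letting $\beta\to\infty$ keeps $\alpha$ fixed and sends $x$ to 0, which gives the supremum.

(b) We have $r_2\ge1/(2+8x)$. For $x\le1/2$, we have $(1-x)(2+8x)\le25/8$. For $x\ge1/2$, we have $(2+8x)/(4x)\le3$. Thus $r_2\ge\frac8{25}\rho(x)$, and the claim follows from the concavity of $\Gamma$.

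(c) For large $\omega$, we have $\rho(x)=1/(4x)$ and $r_2=1/(4x+2+4\mu/\beta)$. The randomized statement follows from Theorems 1 and 2.

For the deterministic upper bound, run steps 2–4 of bCHASE with $\gamma=1/2$. The first sum in (5) again vanishes. A switch at the beginning of block $j$ contributes zero if $f_{j-1}\in\{0,1\}$, and at most $\beta/2$ otherwise. By (7), the loss is at most
$$\frac{\beta K}2\le\frac{Q}{2x}\le\frac{1-\alpha}{2x}(B-S^\star).$$

For the deterministic lower bound, use the moves of Sec. 6.1 with $g'=g$, $c'=c_m$, and $\ell=\omega$. The input consists of rounds. Each round begins with $F\in\{0,1\}$, moves to $F=1/2$, pauses, and ends with a move of size 1. That last move is up if the algorithm was off in the slot just before the pause, and down otherwise. The pause hides this choice when that status is selected, so the input is well defined.

Consider the pause and the last move. In the up case, the algorithm either starts at a level $F\ge1/2$ or misses $\sum U_t=\beta/2$. In the down case, it either stops at a level $F\le1/2$ or incurs $\sum D_t=\beta/2$. By (5), it loses at least $\beta/2$ per round.

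The offline cost is at most $B$. By (3), this is at most $(\mu\omega+O(1))/(1-\alpha)$ per round, which proves the lower bound. □

**Remark.** Shortening the slots scales $L$ and $c_m$ by a common factor. This preserves $\alpha$ and sends $\mu/\beta$ to 0. For any fixed generator, $2/(1+\alpha)$ is thus the limit of the optimal prediction-free ratio as the slot length tends to zero.

## 7. ONLINE ALGORITHM DESIGN WITH INTERVAL PREDICTION

### 7.1 The Prediction Model

As in [6], at slot $t$ the algorithm sees $\sigma_t$ and valid inputs $\underline\sigma_\tau,\overline\sigma_\tau$ with $\underline\sigma_\tau\le\sigma_\tau\le\overline\sigma_\tau$ for $t<\tau\le t+\omega$. The adversary fixes the inputs and intervals in advance.

The function $G$ is nondecreasing in each coordinate. We say that the intervals have *relative width* $\varepsilon$ if they always satisfy
$$G(\overline\sigma_\tau)\le(1+\varepsilon)\,G(\underline\sigma_\tau).$$
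This holds, for example, if prices in the window are known and each upper demand bound is at most $1+\varepsilon$ times the lower one. To see this, replace $u$ by $u/(1+\varepsilon)$ in the definition of $G$.

Let $R^\star(\omega,\varepsilon)$ be the optimal randomized ratio when $\varepsilon$ is known.

### 7.2 Algorithm and Analysis

Let $\hat\sigma_\tau$ be the first lower bound received for slot $\tau$, or $\sigma_\tau$ if none is received. The sequence $\hat\sigma$ is known exactly $\omega$ slots ahead.

**Algorithm 2.** Use whichever of the following options has the smaller bound in (10).

1. Ignore the intervals and run bCHASE with window 0.
2. Run bCHASE with window $\omega$ on $\hat\sigma$. Adopt its statuses, and set the output from the true input according to (1).

**THEOREM 4.** *For intervals of known relative width $\varepsilon\ge0$, the competitive ratio of Algorithm 2 is at most*
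$$\min\Big\{\Gamma\big(\rho(\mu/\beta)\big),\ \big(1+\varepsilon/\kappa\big)\,\Gamma\big(\rho(x)\big)\Big\}.\tag{10}$$
*Moreover, if $0<\varepsilon\le1$ and $m=\min\{1,\ \beta/\mu,\ 1/x+\varepsilon/q\}$, then*
$$\frac{(1-\alpha)m}{76}\le R^\star(\omega,\varepsilon)-1\le2(1-\alpha)m.$$

PROOF. *Upper bound.* Theorem 1 covers option 1. For option 2, write
$$C(y)=\sum_t\big((\kappa-y_t)G_t+c_my_t+\beta[y_t-y_{t-1}]^+\big),$$
and define $\hat C$ in the same way from $\hat G_t=G(\hat\sigma_t)$. We have $0\le G_t-\hat G_t\le\varepsilon\hat G_t$. Since $\kappa\ge1$, we also have $\hat C\le C$ and $\hat C(y)\ge\kappa\sum_t(1-y_t)\hat G_t$. If $y^\star$ minimizes $C$, then
$$C(y)-C(y^\star)=\hat C(y)-\hat C(y^\star)+\sum_t(G_t-\hat G_t)(y_t^\star-y_t)\le\Big(1+\frac\varepsilon\kappa\Big)\hat C(y)-\min\hat C.$$
The proof of Theorem 1 gives $\mathbb E\,\hat C(y)\le\Gamma(\rho(x))\min\hat C$. Together with $\min\hat C\le C(y^\star)$, this proves (10).

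The first term of (10) exceeds 1 by at most $(1-\alpha)\min\{1,\beta/(4\mu)\}$. Since $1/\kappa=(1-\alpha)/q$ and $\Gamma(\rho(x))<2$, the second exceeds 1 by at most $(1-\alpha)(1/(4x)+2\varepsilon/q)$. The excess is therefore at most $2(1-\alpha)m$.

*Lower bound.* Exact predictions are admissible intervals. Theorem 2 thus gives the lower bound $\Gamma(r')$, where
$$r'=\frac1{2+8x}\ge\frac{\min\{1,1/x\}}{10}.$$

Next use case (ii) of Lemma 3 with $n=2$, $c'=\varepsilon c_m/3$, and $g'=\min\{g,c'\}$. The fixed forecast is the interval $[\sigma^{-c'},\sigma^{g'}]$. It is admissible because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. The final idle slots are announced exactly.

We have $\mu(1/g'+1/c')\le1+6q/\varepsilon$. The lemma therefore gives the lower bound $\Gamma(r'')$, where
$$r''=\frac1{2+18q/\varepsilon+8\mu/\beta}\ge\frac{\min\{1,\varepsilon/q,\beta/\mu\}}{28}.$$
Let $r=\max\{r',r''\}\le1$. Then $m\le10r'+28r''\le38r$ and $\Gamma(r)-1\ge(1-\alpha)r/2$, which completes the proof. □

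**Remark.** The terms $1/x$ and $\varepsilon/q$ are equal when $\omega+1=\beta/(\varepsilon c_m)$. Extending the window beyond this length improves the optimal excess by at most a constant factor.

## 8. NUMERICAL EVALUATION OF THE BOUNDS

Table 2 evaluates the worst-case formulas; it does not report simulations. We use the generator of [6] with one-hour slots and costs in dollars: $L=3$ MW, $c_o=0.051$ per kWh, $c_m=110$, $\beta=1400$, $\eta=1.8$, and $c_g=0.0179$ per kWh. For illustration we take $P_{\max}=0.232$ per kWh. Then $\alpha\approx0.332$ and $\mu/\beta\approx0.065$.

| Window $\omega$ | 0 | 3 | 10 | 20 |
|---|---|---|---|---|
| CHASElk [9] | 2.336 | 2.118 | 1.810 | 1.581 |
| CHASEpp [10], at least (8) with $\lambda=\beta$ | 2.152 | 1.862 | 1.543 | 1.355 |
| rCHASE and iCHASE [6] | 2.128 | 2.128 | 2.128 | 2.128 |
| **bCHASE (Theorem 1)** | **1.477** | **1.397** | **1.209** | **1.115** |
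| Lower bound (Theorem 2) | 1.283 | 1.186 | 1.122 | 1.083 |

Table 2: Bounds on the competitive ratio under exact prediction.

For this generator, the guarantee of bCHASE without prediction is better than that of CHASEpp with ten hours of exact prediction.

## 9. CONCLUSION AND FUTURE WORK

For a fast-responding generator without prediction, the best randomized guarantee in terms of $\alpha$ is $2/(1+\alpha)$. The algorithm that attains it also has the optimal leading constant for long exact prediction windows. A variant has optimal excess, up to a constant factor, for intervals of known relative width at most 1.

For a fixed slot length and a fixed window, our bounds on the excess still differ by a factor of up to $25/8$, and the exact ratio remains open. It would also be useful to remove the need to know $\varepsilon$, and to obtain tight bounds under ramping limits and minimum on/off times.
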